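# Strongly Persistent Forgetting in Conditional Belief Bases: A Classification for Representation-Independent Preferential Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginalizing a ranking function forgets atoms without disturbing any conditional belief about the remaining ones. An agent, however, usually stores a conditional belief base, reasons from it with an inductive inference operator, and extends it later. We ask for which operators atoms can be forgotten from the base itself, so that inferences about other atoms survive all later additions that avoid the forgotten atoms. This is the postulate of strong persistence from answer set programming. We answer the question for all representation-independent operators that satisfy direct inference, system P, and consistency. Bases are finite sets of nontrivial conditionals taken up to equivalence, and additions may use new atoms. Exactly two such operators admit strongly persistent forgetting: p-entailment, and one extension of it that agrees with p-entailment on all exceptional premises. In this class, forgetting is therefore incompatible with rational monotony and with syntax splitting. It fails for system Z, lexicographic inference, system W, and c-inference. For the two operators that admit it, we give an explicit forgetting operation whose worst-case number of conditionals is optimal within a factor of two.

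**Highlights**

- Strong persistence is formulated for inductive inference from conditional belief bases.
- Under four basic postulates, exactly two inference operators satisfy it.
- Under the same postulates, it excludes rational monotony and syntax splitting.
- For the two operators, forgetting from $m$ conditionals needs at most $2^m-1$ conditionals and can need $2^{m-1}$.

## 1. Introduction

Forgetting lets a knowledge-based system discard vocabulary that it no longer needs. Beierle, Hahn, Howey, Kern-Isberner, and Sauerwald [3] study forgetting in epistemic states and transfer many postulates from answer set programming (ASP) to that setting. They find that the marginalization of Spohn's ranking functions [20] satisfies all of these ASP postulates. Among their directions for future work are algorithms for forgetting and its relationship to splitting techniques.

Both directions lead from epistemic states to the belief bases that generate them. A ranking function is rarely stored explicitly. One stores a set $\Delta$ of conditionals, applies an inductive inference operator [11], and adds conditionals as they are learned. Forgetting a set $H$ of atoms should then produce a base $\Delta'$ without $H$ that can stand in for $\Delta$. That is, $\Delta\cup\Gamma$ and $\Delta'\cup\Gamma$ should yield the same $H$-free inferences for every $H$-free base $\Gamma$. In ASP this requirement is called *strong persistence* [12], and it is regarded as the central postulate of forgetting [5]. It has no counterpart in [3], where states are not extended by further rules.

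In this article, we determine which inference operators admit such forgetting. We consider all operators that infer the conditionals of the base, satisfy system P, preserve consistency, and do not depend on how propositions are encoded by atoms. System Z [17], lexicographic inference [15], system W [13], and c-inference [2] belong to this class.

The difficulty is that an operator may distinguish bases that have the same models, as the last three do. A result of forgetting could therefore use redundant conditionals to record the influence of the forgotten atoms. We show that no such encoding works. Since a base is a set, two independent copies of a forgotten part must have the same effect as one. From this observation we turn any inference from an exceptional premise that goes beyond p-entailment into a cycle of strict preferences.

The main contributions, for the class of operators just described, are the following:

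- A complete classification: strong persistence holds for p-entailment, for one extension $\mathrm P^+$ of it, and for no other operator (Theorem 4.2).
- The incompatibility of strong persistence with rational monotony, disjunctive rationality, and syntax splitting (Corollary 4.3).
- An explicit forgetting operation for the two operators, with nearly matching bounds on its number of conditionals (Propositions 5.2 and 5.3).

Section 2 recalls the background, and Section 3 presents the postulates. Section 4 gives an overview of the classification, and Section 5 proves its positive half. Section 6 develops a calculus for bases with forgotten atoms, which Sections 7 and 8 use to exclude all other operators. Section 9 discusses related work, and Section 10 concludes.

## 2. Basics on Conditionals and Ranking Functions

### 2.1. Conditionals and Belief Bases

We fix a countably infinite set of atoms. A *signature* $\Sigma$ is a finite set of atoms, with propositional language $\mathcal L_\Sigma$ and set of worlds $\Omega_\Sigma$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$.

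A conditional $(B|A)$ is *verified* by the models of $AB$ and *falsified* by those of $A\overline B$. We identify conditionals that have the same verifying and the same falsifying worlds. A *(belief) base* is a finite set of conditionals that are nontrivial, meaning that each can be verified and can be falsified.

It is convenient to allow any finite nonempty set $\Omega$ as a set of worlds. A conditional on $\Omega$ is then a pair of disjoint nonempty subsets, written $V\prec F$. Here $V$ contains the verifying worlds and $F$ the falsifying ones. We omit braces around singletons. For $\varnothing\ne F\subsetneq\Omega$, we put
$$\beta_F\;=\;(\Omega\setminus F)\prec F ,$$
which says that $F$ is disbelieved. A world is *normal* for a base if it falsifies none of its conditionals. Two worlds are *twins* if they verify the same conditionals of the base and falsify the same ones.

### 2.2. Ranking Functions

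A *ranking* is a function $\kappa:\Omega\to\mathbb R$, extended by $\kappa(X)=\min_{\omega\in X}\kappa(\omega)$. It *accepts* $V\prec F$ if $\kappa(V)<\kappa(F)$. Only the order of the ranks matters, so real values give the same semantics as ordinal conditional functions.

A *model* of $\Delta$ is a ranking that accepts all its members. A base is *consistent* if it has a model. It *entails* the conditionals that all its models accept.

**Lemma 2.1.** *Let $\Delta$ be a consistent base on $\Omega$.*

1. *Minimal worlds of a model are normal. Lowering the rank of a normal world in a model gives a model.*
2. *$\Delta$ entails $\beta_F$ iff $F$ contains no normal world.*
3. *$\Delta$ entails $X\prec Y$ iff $\Delta\cup\{Y\prec X\}$ is inconsistent.*
4. *The models of $\Delta$ are closed under pointwise minima and strictly increasing rescalings.*

*Proof.* Statements 1 and 4 follow from the definition of acceptance, and 2 follows from 1. For the nontrivial direction of 3, take a model with $\kappa(Y)\le\kappa(X)$. Lowering a minimal world of $Y$ slightly preserves the finitely many strict inequalities required by $\Delta$. ∎

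Let $\pi:\Omega\to K$ be a surjection. The *marginal* of $\kappa$ is the ranking $\pi_*\kappa(k)=\kappa(\pi^{-1}(k))$ on $K$. Preimages of conditionals and bases are taken componentwise. Then $\pi_*\kappa$ accepts a conditional iff $\kappa$ accepts its preimage. For a second surjection $f:L\to K$, let
$$L\times_K\Omega=\{(l,\omega): f(l)=\pi(\omega)\}.$$

**Lemma 2.2.** *Rankings $\lambda$ on $L$ and $\kappa$ on $\Omega$ are the marginals of one ranking on $L\times_K\Omega$ iff $f_*\lambda=\pi_*\kappa$.*

*Proof.* Necessity is clear. For sufficiency, take $\mu(l,\omega)=\max\{\lambda(l),\kappa(\omega)\}$. Its marginal at $l$ is $\max\{\lambda(l),\pi_*\kappa(f(l))\}=\lambda(l)$. The other marginal is symmetric. ∎

## 3. Postulates for Inductive Inference and Forgetting

An *inference operator* assigns to each base $\Delta$ a relation $\mathrel{|\!\sim}_\Delta$ between formulas. By convention, an inconsistent base infers everything. We use four basic postulates, in which $\Delta$ ranges over consistent bases.

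**(DI)** If $(B|A)\in\Delta$, then $A\mathrel{|\!\sim}_\Delta B$. **(Direct Inference)**

**(Pref)** $\mathrel{|\!\sim}_\Delta$ is closed under the rules of system P [14]. **(Preferentiality)**

**(Cons)** If $A\mathrel{|\!\sim}_\Delta\bot$, then $A$ is unsatisfiable. **(Consistency)**

**(RI)** Let $\sigma$ substitute formulas for the atoms of $\Sigma$, and suppose that it maps every satisfiable formula of $\mathcal L_\Sigma$ to a satisfiable one. For $\Delta,A,B$ over $\Sigma$, we have $A\mathrel{|\!\sim}_\Delta B$ iff $\sigma A\mathrel{|\!\sim}_{\sigma\Delta}\sigma B$. **(Representation Independence)**

*Explanation:* These substitutions correspond to taking preimages under surjections $\Omega_{\Sigma'}\to\Omega_\Sigma$. So (RI) says that renaming worlds, or splitting them into twins, changes no inference. Postulates of this kind are studied in [6, 9].

The postulate under investigation is the following.

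**(SP)** For every consistent base $\Delta$ over $\Sigma$ and every $H\subseteq\Sigma$, there is a base $\Delta'$ over $\Sigma\setminus H$ such that
$$A\mathrel{|\!\sim}_{\Delta\cup\Gamma}B\quad\text{iff}\quad A\mathrel{|\!\sim}_{\Delta'\cup\Gamma}B$$
for all bases $\Gamma$ and formulas $A,B$ without atoms from $H$. **(Strong Persistence)**

*Explanation:* The *result of forgetting* $\Delta'$ can replace $\Delta$ in every context that avoids $H$. Contexts may contain new atoms. Nothing is required about the size of $\Delta'$ or the way it is found.

**Example 3.1.** Let $\Delta=\{(\overline h|\overline a),(\overline a|a\vee h)\}$. System Z gives $a$ the rank 2, so the only candidate for a result of forgetting $h$ is $\Delta'=\{(\overline a|\top)\}$. This base gives $a$ the rank 1. Now add $\Gamma=\{(\overline b|\top)\}$. From the premise $a\overline b\vee\overline ab$, system Z infers $b$ with $\Delta\cup\Gamma$, but not with $\Delta'\cup\Gamma$. Hence system Z violates (SP).

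For a base $\Delta$ over $\Sigma$, let $C(\Delta)$ be the set of nontrivial conditionals $(B|A)$ over $\Sigma$ with $A\mathrel{|\!\sim}_\Delta B$. We say that $\Delta$ *infers* these conditionals.

**Lemma 3.2.** *Assume (DI), (Pref), and (Cons), and let $\Delta$ be consistent. Then $C(\Delta)$ is consistent, contains $\Delta$, is closed under entailment, and determines $\mathrel{|\!\sim}_\Delta$ on $\mathcal L_\Sigma$.*

*Proof.* Lehmann and Magidor [16] show that a relation closed under system P is the intersection of the relations defined by its ranked models. Their ranked models may omit worlds, but by (Cons) each world occurs in one of them. Placing ranked models above one another gives a ranked model, and a conditional refuted by the lowest one remains refuted. Hence $\mathrel{|\!\sim}_\Delta$ is defined on $\mathcal L_\Sigma$ by a nonempty family of rankings of all of $\Omega_\Sigma$. Together with (DI), this gives the claims. ∎

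We use this lemma without further mention to combine inferences. For instance, inferring $X\prec Y$ and $Y\prec Z$ implies inferring $X\prec Z$ when the three sets are disjoint.

## 4. Classification: Overview

**Definition 4.1.** The operator $\mathrm P$ is p-entailment [1]: a base infers exactly the conditionals that it entails. Under the operator $\mathrm P^+$, a consistent base infers $X\prec Y$ iff

- it entails $X\prec Y$, or
- $X$ contains a normal world and $Y$ contains none.

Thus $\mathrm P^+$ additionally infers $B$ from $A$ when $A$ is consistent with the material implications of $\Delta$ and implies $B$ together with them. If $A$ is *exceptional*, that is, has no normal model, the two operators agree. They differ on $\{(b|\top)\}$, where only $\mathrm P^+$ infers $b$ from $a$.

**Theorem 4.2.** *An inference operator satisfies (DI), (Pref), (Cons), (RI), and (SP) iff it is $\mathrm P$ or $\mathrm P^+$.*

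The proof occupies Sections 5–8. We first draw its consequences for three well-known properties.

- *Disjunctive rationality* says that $A\vee B\mathrel{|\!\sim}D$ implies $A\mathrel{|\!\sim}D$ or $B\mathrel{|\!\sim}D$.
- *Rational monotony* says that $A\mathrel{|\!\sim}D$ implies $AB\mathrel{|\!\sim}D$ unless $A\mathrel{|\!\sim}\overline B$. Under system P it implies disjunctive rationality [16].
- *Syntax splitting* [11] concerns unions of two bases over disjoint signatures. It requires, in particular, that an inference over one signature survives when a complete conjunction over the other is added to its premise.

**Corollary 4.3.** *No operator with (DI), (Pref), (Cons), (RI), and (SP) satisfies disjunctive rationality, rational monotony, or syntax splitting.*

*Proof.* By Theorem 4.2, it suffices to consider $\mathrm P$ and $\mathrm P^+$. Partition the worlds of some signature into five nonempty sets $o,u_1,u_2,v_1,v_2$. The base $\{o\prec u_i,\ u_i\prec v_i: i=1,2\}$ infers $u_1\cup u_2\prec v_1\cup v_2$. It infers neither $u_1\prec v_2$ nor $u_2\prec v_1$. So disjunctive rationality fails, and with it rational monotony.

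For the base $\{(a|\top),(b|\top)\}$, syntax splitting requires $\overline a\mathrel{|\!\sim}b$. The premise is exceptional and the conditional is not entailed, so neither operator infers it. ∎

The four established operators in Figure 1 satisfy (DI), (Pref), and (Cons). They also satisfy (RI), because their definitions use only the patterns of verification and falsification that worlds realize. Corollary 4.3 therefore applies to each of them.

| Operator | Basic postulates | Property that excludes (SP) | (SP) |
|---|:-:|---|:-:|
| $\mathrm P$, $\mathrm P^+$ | ✓ | none | ✓ |
| System Z | ✓ | rational monotony [16, 17] | ✗ |
| Lexicographic inference | ✓ | rational monotony [15] | ✗ |
| System W | ✓ | syntax splitting [8] | ✗ |
| c-Inference | ✓ | syntax splitting [11] | ✗ |

*Figure 1: Strong persistence for inference operators on belief bases in the sense of Section 2.1.*

## 5. Forgetting under P and P⁺

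### 5.1. Marginalization of Belief Bases

Let $\Delta$ be a consistent base on $\Omega$, and let $\pi:\Omega\to K$ be a surjection. For nonempty $\Theta\subseteq\Delta$, put
$$F_\Theta=\bigcup_{(V\prec F)\in\Theta}F,\qquad V_\Theta=\Big(\bigcup_{(V\prec F)\in\Theta}V\Big)\setminus F_\Theta .$$
In a model of $\Delta$, a minimal world of $V_\Theta\cup F_\Theta$ falsifies no member of $\Theta$. So $V_\Theta\neq\varnothing$, and $\Delta$ entails $V_\Theta\prec F_\Theta$. This conditional is Adams' quasi-conjunction of $\Theta$ [1]. Let $\Delta^\pi$ consist of all conditionals
$$\pi(V_\Theta)\ \prec\ \{k\in K:\pi^{-1}(k)\subseteq F_\Theta\}$$
whose right-hand side is nonempty. When $\pi$ drops the atoms of $H$, this quantifies $H$ existentially in $V_\Theta$ and universally in $F_\Theta$.

**Proposition 5.1.** *The models of $\Delta^\pi$ are exactly the marginals of the models of $\Delta$.*

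*Proof.* Every marginal is a model, because $\Delta$ entails each $V_\Theta\prec F_\Theta$. Conversely, let $\lambda$ be a model of $\Delta^\pi$. Fix $k\in K$, and put
$$X=\pi^{-1}\{k'\neq k:\lambda(k')\ge\lambda(k)\}.$$
Build a set $W$ by starting from $\varnothing$ and adding worlds outside $X$ one at a time, for as long as possible. A world may be added if each conditional that it falsifies is verified by a world added earlier.

We claim that $W$ meets $\pi^{-1}(k)$. Suppose not, and let $\Theta$ contain the members of $\Delta$ that no world of $W$ verifies. Every world outside $X\cup W$ falsifies a member of $\Theta$. Hence $\pi^{-1}(k)\subseteq F_\Theta$ and $V_\Theta\subseteq X$. The corresponding member of $\Delta^\pi$ gives $\lambda(\pi(V_\Theta))<\lambda(k)$, contrary to the definition of $X$.

Rank $W$ in the order of addition. Place the remaining worlds above $W$, ordered as in some model of $\Delta$. This gives a model $\kappa_k$ in which a world of $\pi^{-1}(k)$ lies strictly below all of $X$. Rescale it so that

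- $\kappa_k(\pi^{-1}(k))=\lambda(k)$,
- its smaller values exceed all values of $\lambda$ below $\lambda(k)$, and
- its larger values exceed all values of $\lambda$.

Then $\pi_*\kappa_k\ge\lambda$, with equality at $k$. By Lemma 2.1(4), $\min_k\kappa_k$ is a model of $\Delta$, and its marginal is $\lambda$. ∎

### 5.2. Strong Persistence and Size

**Proposition 5.2.** *$\mathrm P$ and $\mathrm P^+$ satisfy all five postulates. For a base with $m$ conditionals, there is a result of forgetting with at most $2^m-1$ conditionals.*

*Proof.* [*(DI), (Pref), and (Cons) are satisfied.*] It suffices to define each operator by a nonempty family of models of $\Delta$. For $\mathrm P$, take all models. For $\mathrm P^+$, take the models in which every normal world is minimal. These exist by Lemma 2.1(1), and they accept everything that $\mathrm P^+$ infers.

Suppose that $\mathrm P^+$ does not infer $X\prec Y$. If $Y$ contains a normal world, all these models reject it. Otherwise $X\cup Y$ contains no normal world. Then take a model rejecting $X\prec Y$ and lower all normal worlds to a common minimal rank.

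[*(RI) is satisfied.*] Taking preimages under a surjection preserves and reflects entailment and normality.

[*(SP) is satisfied.*] Let $K=\Omega_{\Sigma\setminus H}$, let $\pi:\Omega_\Sigma\to K$ be the projection, and take $\Delta'=\Delta^\pi$. Let $L$ be the set of worlds of an $H$-free signature that contains $\Sigma\setminus H$ and the atoms of $\Gamma,A,B$.

By Proposition 5.1 and Lemma 2.2, the models of $\Delta'\cup\Gamma$ on $L$ are exactly the marginals of the models of $\Delta\cup\Gamma$ on $L\times_K\Omega_\Sigma$. So one base is consistent iff the other is, and they entail the same conditionals on $L$. This proves (SP) for $\mathrm P$. By Lemma 2.1(2), entailment also determines which propositions over $L$ have a normal model, which proves (SP) for $\mathrm P^+$. Finally, $\Delta^\pi$ has at most one member for each nonempty $\Theta$. ∎

**Proposition 5.3.** *For every $m\ge2$, there are a consistent base with $m$ conditionals and an atom $h$ such that, under $\mathrm P$ or $\mathrm P^+$, every result of forgetting $h$ has at least $2^{m-1}$ conditionals.*

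*Proof.* Let $n=m-1$. Choose distinct worlds $z,u_1,\dots,u_n,v_1,\dots,v_n$ of a signature $\Sigma'$ without $h$, and read them as complete conjunctions. Take the conditionals $v_i\prec u_ih$ for $1\le i\le n$, together with $(u_1h\vee\dots\vee u_nh)\prec z$.

Every $\Sigma'$-world except $z$ has a normal extension. So every entailed conditional over $\Sigma'$ has the form $W\prec z$. It is entailed iff $W$ contains $u_i$ or $v_i$ for each $i$. Indeed, every model has $\kappa(v_i)<\kappa(u_ih)<\kappa(z)$ for some $i$, and for each $i$ some model places $v_i,u_ih,z$ below everything else.

By Lemma 2.1(3), a result of forgetting entails the same conditionals over $\Sigma'$. A set of conditionals of the form $W'\prec z$ entails $W\prec z$ only if some $W'$ is a subset of $W$. Otherwise one could rank $W$ highest and $z$ directly below it. The result must therefore contain $W\prec z$ for each of the $2^n$ minimal sets $W$. ∎

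## 6. Belief Bases with Forgotten Atoms

In Sections 6–8, we fix an operator that satisfies all five postulates.

### 6.1. Modules, Marginalization, and Lifting

We first extend the operator to bases on an arbitrary finite set $\Omega$. Choose a surjection $\Omega_\Sigma\to\Omega$ and take preimages of the base and the query. Any two such surjections have a common refinement, obtained by mapping the worlds of a large signature onto their product over $\Omega$. By (RI), the choice is therefore irrelevant. For every surjection $\rho:\Omega'\to\Omega$, we obtain
$$\Delta\text{ infers }X\prec Y\quad\text{iff}\quad\rho^{-1}\Delta\text{ infers }\rho^{-1}X\prec\rho^{-1}Y.\tag{1}$$
Lemma 3.2 carries over to this setting.

**Definition 6.1.** A *module over $K$* is a triple $S=(\Omega,\Delta,\pi)$, where $\Delta$ is a base on $\Omega$ and $\pi:\Omega\to K$ is a surjection. The elements of $K$ are its *visible* worlds. The elements of $\pi^{-1}(k)$ are its *hidden* worlds *over* $k$.

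The module is *consistent* if $\Delta$ is. It *infers*, or *entails*, a conditional on $K$ if $\Delta$ infers, or entails, its preimage. Its *models*, collected in $\operatorname{Mod}(S)$, are the marginals of the models of $\Delta$.

A base on $K$ is a module whose map $\pi$ is the identity, and we treat a single conditional as a base. There are three operations on modules.

- For a surjection $g:K\to K'$, the *marginalization* $g_*S$ is $(\Omega,\Delta,g\pi)$.
- For a surjection $f:L\to K$, the *lifting* $f^*S$ is a module over $L$. Its hidden worlds are $L\times_K\Omega$, and its base is the preimage of $\Delta$.
- For modules $S,T$ over $K$, the *combination* $S\wedge T$ has hidden worlds $\Omega_S\times_K\Omega_T$. Its base is the union of the preimages of their bases.

Combination describes the union of two bases whose forgotten atoms have been renamed apart. We identify isomorphic modules. Combination is then commutative and associative, the empty base $\varnothing$ is neutral, and lifting distributes over combination. On bases, combination is union and lifting is preimage. Comparing hidden worlds gives
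$$f_*(f^*S\wedge T)=S\wedge f_*T,\tag{2}$$
and Lemma 2.2 gives
$$\operatorname{Mod}(S\wedge T)=\operatorname{Mod}(S)\cap\operatorname{Mod}(T),\qquad\operatorname{Mod}(f^*S)=\{\lambda:f_*\lambda\in\operatorname{Mod}(S)\}.\tag{3}$$

**Definition 6.2.** Modules $S,T$ over $K$ are *equivalent*, written $S\equiv T$, if $f^*S\wedge\Gamma$ and $f^*T\wedge\Gamma$ infer the same conditionals for every surjection $f:L\to K$ and every base $\Gamma$ on $L$.

Equivalent modules infer the same conditionals. They also entail the same conditionals, by Lemma 2.1(3) with $\Gamma=\{Y\prec X\}$.

**Lemma 6.3.**

1. *Lifting, combination, and marginalization preserve equivalence.*
2. *Deleting hidden worlds gives an equivalent module, provided that each deleted world has a retained twin over the same visible world. In particular, $f_*f^*S\equiv S$.*

*Proof.* (1) For lifting, this is immediate. Let $U=(\Omega_U,\Delta_U,\pi_U)$ be a module over $L$. By (2),
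$$f^*S\wedge U=(\pi_U)_*\big((f\pi_U)^*S\wedge\Delta_U\big).$$
So the condition in Definition 6.2 extends from bases $\Gamma$ to modules $U$, which settles combination.

For marginalization, let $g:K\to K'$ and $f:L\to K'$ be surjections. Let $p$ and $q$ be the projections of $L\times_{K'}K$ to $L$ and $K$. The claim follows from $f^*g_*S\wedge\Gamma=p_*(q^*S\wedge p^*\Gamma)$.

(2) Map each deleted world to a retained twin over the same visible world, and fix all other worlds. In every context $(f,\Gamma)$, this induces a surjection between the hidden worlds under which one base is the preimage of the other. Apply Equation (1). ∎

### 6.2. Consequences of Strong Persistence

Call a consistent module over $K$ *grounded at* $o\in K$ if $o\in V$ for every conditional $V\prec F$ that it entails. The next lemma is the only direct use of (SP).

**Lemma 6.4.** *A module over $K$ that is grounded at some world is equivalent to a base on $K$.*

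*Proof.* Let $S$ be grounded at $o$. Choose $L=\Omega_{\Sigma'}$ and a surjection $f:L\to K$ such that every world other than $o$ has exactly one preimage. For a sufficiently large set $H$ of further atoms, $\Omega_{\Sigma'\cup H}$ maps onto the hidden worlds of $f^*S$, compatibly with the maps to $L$. Take the preimage of the base of $f^*S$, and let $\Delta'$ be a result of forgetting $H$ from it.

Consider a surjection $g:M\to L$ and a base $\Gamma$ on $M$. For a sufficiently large set $J$ of new atoms, $\Omega_{\Sigma'\cup J}$ maps onto $M$, compatibly with the maps to $L$. Then $\Omega_{\Sigma'\cup J\cup H}$ maps onto the hidden worlds of $g^*f^*S\wedge\Gamma$. Applying (SP) to the preimage of $\Gamma$, and using (1), shows that $f^*S\equiv\Delta'$.

Let $V\prec F$ belong to $\Delta'$, so that $f^*S$ entails it. We show that $f^{-1}(o)\subseteq V$. Suppose not. Given $\mu\in\operatorname{Mod}(S)$, modify $\mu\circ f$ by moving $V\cap f^{-1}(o)$ above all other worlds. The marginal is still $\mu$, so the modified ranking accepts $V\prec F$ by (3). Hence $V'=f(V)\setminus\{o\}$ is nonempty and $\mu(V')<\mu(f(F))$. Thus $S$ entails $V'\prec f(F)$, contrary to groundedness.

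It follows that $\Delta'=f^*\Delta''$ for a base $\Delta''$ on $K$. By Lemma 6.3,
$$S\equiv f_*f^*S\equiv f_*f^*\Delta''\equiv\Delta''.\qquad∎$$

**Proposition 6.5.** *Let $S$ be a consistent module over $K$.*

1. *If $S$ entails no conditional, then $S\equiv\varnothing$.*
2. *If $y\in K$ and $S$ entails exactly $\beta_y$, then $S\equiv\beta_y$.*
3. *If $K=\{r,x,y\}$ and $S$ entails exactly $r\prec y$ and $\beta_y$, then $S\wedge\beta_y\equiv\{r\prec y,\beta_y\}$.*
4. *If $S$ is grounded at some world, then $S\wedge S\equiv S$.*

*Proof.* In each case, Lemma 6.4 gives an equivalent base $\Delta$, which entails the same conditionals as $S$. In case 1 it is empty, and in case 2 it is $\{\beta_y\}$. In case 3 it is $\{r\prec y\}$ or $\{r\prec y,\beta_y\}$. In case 4, $S\wedge S\equiv\Delta\cup\Delta=\Delta\equiv S$. ∎

**Lemma 6.6.** *Let $\Delta$ be a consistent base on $\Omega$ with a normal world $w$. Add a set $E$ of new worlds as twins of $w$. Then add any conditionals $V\prec F$ with $F\subseteq E$ and $V\cap\Omega\ne\varnothing$. The resulting base is consistent. For $X,Y\subseteq\Omega\setminus\{w\}$, it infers $X\prec Y$ iff $\Delta$ does.*

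*Proof.* Let $\rho:\Omega\cup E\to\Omega$ send $E$ to $w$ and fix $\Omega$. Let $D$ be the set of added conditionals. Every ranking of $\Omega$ is a model of $\rho_*D$, since we can place $E$ on top. So $\rho_*D\equiv\varnothing$ by Proposition 6.5(1). By (2), $\rho_*(\rho^*\Delta\wedge D)=\Delta\wedge\rho_*D\equiv\Delta$, and consistency follows from (3). ∎

## 7. Classification: Inferences from Normal Premises

Let $\Delta$ be a consistent base on $\Omega$. This section treats the conditionals $X\prec Y$ whose premise $X\cup Y$ contains a normal world.

**Proposition 7.1.** *If $Y$ contains a normal world, then $\Delta$ does not infer $X\prec Y$.*

*Proof.* Suppose that it does, and let $y\in Y$ be normal. Then $\Delta$ infers $\beta_y$. If $y$ is the only normal world, $\Delta$ also entails $y\prec\Omega\setminus\{y\}$, which contradicts consistency.

Otherwise, regard $\Delta$ as a module with the two visible worlds $\{y\}$ and $\Omega\setminus\{y\}$. Both contain a normal world, so the module entails nothing and is equivalent to $\varnothing$. Hence the empty base on two worlds infers that one precedes the other. Applying (1) to the exchange of the two worlds gives the converse inference, again contradicting consistency. ∎

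The remaining case depends on a single property of the operator:

**(N)** On the worlds $\{r,x,y\}$, the base $\{\beta_y\}$ infers $x\prec y$.

**Proposition 7.2.** *Suppose that $X$ contains a normal world, $Y$ contains none, and $\Delta$ does not entail $X\prec Y$. Then $\Delta$ infers $X\prec Y$ iff (N) holds.*

*Proof.* Let $R=\Omega\setminus(X\cup Y)$, and take a model $\kappa$ with $\kappa(Y)<\kappa(X)$. A minimal world $w$ of $\kappa$ is normal, so it lies in $R$. Add a twin $e$ of $w$ and the conditional $X\prec e$. By Lemma 6.6, the new base infers $X\prec Y$ iff $\Delta$ does. Since it contains $X\prec e$, this holds iff it infers $X\prec Y\cup\{e\}$.

Regard the new base as a module $S$ with $R$ over $r$, $X$ over $x$, and $Y\cup\{e\}$ over $y$. There are normal worlds over $r$ and over $x$, but none over $y$. So $S$ entails $\beta_y$, and the only other conditionals that it could entail are $x\prec y$ and $r\prec y$.

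The first is refuted by $\kappa$ with $e$ placed on top. For the second, take a model of $\Delta$ in which a normal world of $X$ is uniquely minimal, and place $e$ directly above that world. Hence $S\equiv\beta_y$ by Proposition 6.5(2), and $S$ infers $x\prec y$ iff (N) holds. ∎

## 8. Classification: Inferences from Exceptional Premises

This section proves the main part of Theorem 4.2.

**Proposition 8.1.** *Let $\Delta$ be consistent, and let $X\cup Y$ contain no normal world. If $\Delta$ infers $X\prec Y$, then it entails $X\prec Y$.*

Call a module over $\{r,x,y\}$ *flat* if its models are exactly the rankings in which $r$ is uniquely minimal. By Proposition 5.1, the models of a consistent module are determined by the conditionals that it entails. So it is flat iff it entails $r\prec\{x,y\}$ but neither $x\prec y$ nor $y\prec x$. A *witness* is a flat module that infers $x\prec y$.

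A counterexample to Proposition 8.1 gives a witness, with $X$ over $x$, $Y$ over $y$, and the other worlds over $r$. Indeed, $r\prec\{x,y\}$ is entailed by Lemma 2.1(2), and $y\prec x$ is not entailed because the inferences are consistent. We show in three steps that no witness exists.

### 8.1. Strengthening a Witness

**Lemma 8.2.** *If there is a witness, then there is a witness $T$ such that*

1. *$T\equiv T\wedge\beta_y$, and*
2. *every hidden world over $y$ has a twin over $r$.*

*Proof.* Let $(\Omega,\Delta,\pi)$ be a witness, with $X$ over $x$ and $Y$ over $y$. Take a normal world, which necessarily lies over $r$. Add two twins $e,e'$ of it and the conditional $Y\prec\{e,e'\}$. Let $T_0$ be the resulting module with $X$ over $x$, only $e$ over $y$, and all other worlds over $r$.

The module $T_0$ is flat. First, $X\cup\{e\}$ contains no normal world. Second, a model of $\Delta$ with $\kappa(Y)<\kappa(X)$ can be extended by placing $e,e'$ between these two ranks, and also by placing them on top.

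The module $T_0\wedge\beta_y$ infers $x\prec y$. Its base still infers $X\prec Y$ by Lemma 6.6, and it entails $Y\prec e$.

Adding $\beta_y$ directly would separate the twins $e$ and $e'$, so we use an equivalent module $G$. Its hidden worlds are
$$(r,+),\ (r,-),\ (x,+),\ (x,-),\ (y,-),$$
each lying over its first component. Its only conditional is verified by the worlds marked $+$ and falsified by those marked $-$. It entails exactly $\beta_y$, so $G\equiv\beta_y$ by Proposition 6.5(2).

Put $T=T_0\wedge G$. Then $T$ is flat by (3), and $T\equiv T_0\wedge\beta_y$. Hence $T$ is a witness with property 1. Its only hidden world over $y$ is $(e,(y,-))$, which has the twin $(e',(r,-))$ over $r$. ∎

### 8.2. Duplicating a Forgotten Distinction

Fix $T$ as in Lemma 8.2. We write $T[u,E]$ for the lifting of $T$ along the map that sends the world $u$ to $x$, the set $E$ to $y$, and all other worlds to $r$. The same notation applies to any module over $\{r,x,y\}$.

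The module $T[u,z]$ infers $u\prec z$. The next lemma shows that two such preferences jointly survive when we add separate evidence against each of the two preferred worlds.

**Lemma 8.3.** *On $K=\{o,u_1,u_2,z\}$, the module*
$$T[u_1,z]\wedge T[u_2,z]\wedge\beta_{u_1}\wedge\beta_{u_2}$$
*infers $\{u_1,u_2\}\prec z$.*

*Proof.* [*One copy.*] On $K_1=\{o,u_1,u_2,e_1,e_2\}$, let
$$Q=T[u_1,e_1]\wedge T[u_2,e_2],$$
and let $f$ be the map defining $T[u_1,e_1]$. By flatness and (3), any ranking of $o,u_1,e_1$ extends to a model of $T[u_2,e_2]$ with $u_2,e_2$ on top. Hence $f_*T[u_2,e_2]$ entails nothing. Equation (2) and Proposition 6.5(1) give $f_*Q\equiv T$. So $Q$ infers $u_1\prec e_1$, and likewise $u_2\prec e_2$.

Let $g:K_1\to K$ merge $e_1$ and $e_2$ into $z$, and put $S=g_*Q$. Then $S$ infers $\{u_1,u_2\}\prec z$. Every ranking in which $o$ is uniquely minimal is a model of $S$, so $S$ is grounded at $o$. By Proposition 6.5(4), $S\wedge S$ also infers $\{u_1,u_2\}\prec z$.

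[*Two copies.*] Write $K_1\times_KK_1=\{o,u_1,u_2,e_{11},e_{12},e_{21},e_{22}\}$. The module $S\wedge S$ has the same hidden worlds and the same base as
$$Q_2=T[u_1,\{e_{11},e_{12}\}]\wedge T[u_2,\{e_{21},e_{22}\}]\wedge T[u_1,\{e_{11},e_{21}\}]\wedge T[u_2,\{e_{12},e_{22}\}].$$
Therefore $Q_2$ infers $\{u_1,u_2\}\prec\{e_{11},e_{12},e_{21},e_{22}\}$, and hence $\{u_1,u_2\}\prec e_{12}$.

The hidden worlds of $Q_2$ are quadruples of hidden worlds of $T$. Over each visible world lie all quadruples whose components lie over the entries of its row:

| Visible world | Factor 1 | Factor 2 | Factor 3 | Factor 4 |
|:-:|:-:|:-:|:-:|:-:|
| $o$ | $r$ | $r$ | $r$ | $r$ |
| $u_1$ | $x$ | $r$ | $x$ | $r$ |
| $u_2$ | $r$ | $x$ | $r$ | $x$ |
| $e_{12}$ | $y$ | $r$ | $r$ | $y$ |
| $e_{11}$ | $y$ | $r$ | $y$ | $r$ |
| $e_{21}$ | $r$ | $y$ | $y$ | $r$ |
| $e_{22}$ | $r$ | $y$ | $r$ | $y$ |

[*Simplification.*] Marginalize $Q_2$ by merging $e_{11},e_{21},e_{22}$ into $o$, and rename $e_{12}$ to $z$. By Lemma 8.2(2), every quadruple from the last three rows has a twin from the first row. By Lemma 6.3(2), we may delete these quadruples.

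What remains is a combination of four modules over $K$. The first is $T[u_1,z]$, and the fourth is $T[u_2,z]$. The other two are liftings of the module $T^\circ$ over $\{r,x\}$ that arises from $T$ by deleting the hidden worlds over $y$.

By Lemmas 8.2(2) and 6.3(2), $T^\circ$ is equivalent to $T$ with $y$ merged into $r$. It therefore entails exactly $r\prec x$, so $T^\circ\equiv\beta_x$ by Proposition 6.5(2). Its two liftings are equivalent to $\beta_{u_2}$ and $\beta_{u_1}$. Thus the module in the statement is equivalent to a marginalization of $Q_2$ that infers $\{u_1,u_2\}\prec z$. ∎

### 8.3. A Cycle of Preferences

We will apply Lemma 8.3 at several places in one base. For this, we need bases whose marginalization can be computed by restriction.

Call a base $\Gamma$ on $K$ *padded at* $o\in K$ if $o\in V$ and $\beta_F\in\Gamma$ for every member $V\prec F$ of $\Gamma$. For $o\in K'\subseteq K$, put
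$$\Gamma|_{K'}=\{V\cap K'\prec F\cap K' \;:\; (V\prec F)\in\Gamma,\ F\cap K'\ne\varnothing\}.$$
This base is again padded at $o$.

**Lemma 8.4.** *Let $\Gamma$ be padded at $o$. Let $g:K\to K'$ fix $K'$ and send all other worlds to $o$. Then $g_*\Gamma\equiv\Gamma|_{K'}$.*

*Proof.* For a conditional $d=(V\prec F)$ on $K$, define a module $G_d$ with the following hidden worlds:

- $(k,+)$, $(k,-)$, and $(k,0)$ over each $k\in V$;
- $(k,-)$ over each $k\in F$;
- $(k,0)$ over each remaining $k$.

Its only conditional is verified by the worlds marked $+$ and falsified by those marked $-$.

This module is the lifting of the analogous module with visible worlds $r=V$ and $y=F$, and $x=K\setminus(V\cup F)$ if that set is nonempty. The smaller module entails exactly $r\prec y$ and $\beta_y$, and these coincide if $x$ is absent. Proposition 6.5(2,3) and lifting therefore give
$$G_{\beta_F}\equiv\beta_F,\qquad G_d\wedge\beta_F\equiv\{d,\beta_F\}.$$
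Consequently, if $d_1,\dots,d_n$ lists a padded base, possibly with repetitions, then
$$G_{d_1}\wedge\dots\wedge G_{d_n}\equiv\{d_1,\dots,d_n\}.\tag{4}$$

Apply (4) to $\Gamma$. Every vector of marks occurs over $o$, because $o$ verifies every conditional. After marginalizing along $g$, the hidden worlds that came from $K\setminus K'$ therefore have twins that came from $o$, and they can be deleted. This leaves the combination of the restrictions of the modules $G_d$ to $K'$.

If $F$ meets $K'$, the restriction of $G_d$ is the module belonging to $V\cap K'\prec F\cap K'$. Otherwise every ranking of $K'$ is a model of the restriction, since the worlds marked $-$ can be placed on top. Such a factor can be omitted by Proposition 6.5(1). A second application of (4) yields $\Gamma|_{K'}$. ∎

*Proof of Proposition 8.1.* Suppose that there is a witness, and take $T$ from Lemma 8.2. Being flat, $T$ is grounded at $r$. By Lemmas 6.4 and 8.2(1), it is equivalent to a base $\Lambda$ with
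$$\beta_y\in\Lambda\subseteq\{\,r\prec x,\ r\prec y,\ \beta_x,\ \beta_y,\ \beta_{\{x,y\}}\,\}.$$
On the eight worlds $\{o\}\cup\mathbb Z_7$, define
$$\Gamma=\bigcup_{i\in\mathbb Z_7}\big(\Lambda[i+1,i]\cup\Lambda[i+3,i]\cup\{\beta_i\}\big).$$
The world $o$ verifies every member, so $\Gamma$ is consistent. Each member either has a single falsifying world or has the form $\beta_F$. Hence $\Gamma$ is padded at $o$.

Fix $i$, and restrict $\Gamma$ to $K'=\{o,i,i+1,i+3\}$. The six differences between distinct elements of $\{0,1,3\}$ are distinct modulo 7. So $\Lambda[i+1,i]$ and $\Lambda[i+3,i]$ are the only copies of $\Lambda$ with both indices in $K'$. A copy with exactly one index $j$ in $K'$ contributes at most $\beta_j$, and the other copies contribute nothing. Since $\beta_i\in\Lambda[i+1,i]$, we obtain
$$\Gamma|_{K'}=\Lambda[i+1,i]\cup\Lambda[i+3,i]\cup\{\beta_{i+1},\beta_{i+3}\}.$$

By Lemmas 8.3 and 8.4, $\Gamma$ infers $\{i+1,i+3\}\prec i$ for every $i\in\mathbb Z_7$. No ranking accepts all seven conditionals, because some element of $\mathbb Z_7$ has least rank. This contradicts Lemma 3.2. ∎

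*Proof of Theorem 4.2.* Proposition 5.2 shows that $\mathrm P$ and $\mathrm P^+$ satisfy the postulates. Conversely, consider an operator that satisfies them and a consistent base. All entailed conditionals are inferred. By Propositions 7.1 and 8.1, any other conditional $X\prec Y$ can be inferred only if $X$ contains a normal world and $Y$ contains none. By Proposition 7.2, all such conditionals are inferred if (N) holds, and none is inferred otherwise. The operator is $\mathrm P^+$ in the first case and $\mathrm P$ in the second. ∎

## 9. Related Work and Discussion

Delgrande [4] treats forgetting as the restriction of consequences to a sublanguage. Sauerwald et al. [18] and Beierle et al. [3] carry this view over to epistemic states, where marginalization realizes it. Theorem 4.2 shows how little of this survives for belief bases. An operator that selects one ranking function per base satisfies rational monotony. Under the four basic postulates, it therefore has no counterpart of marginalization on bases that is stable under additions. Corollary 4.3 also settles one form of the question in [3] about forgetting and splitting.

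Strong persistence goes back to Knorr and Alferes [12]. Gonçalves, Knorr, and Leite [5] prove that it cannot always be achieved in ASP and characterize the instances in which it can. Jung, Koopmann, and Knorr [10] survey its connection to uniform interpolation. Those results concern a fixed semantics, whereas here the semantics is the unknown.

The closest result in spirit is due to Halpern and Koller [6]. Under mild assumptions on its domain, a probabilistic inference procedure that is unaffected by conservative extensions is essentially entailment. Their procedures depend only on the models of a knowledge base, and their robustness condition prescribes the effect of removing vocabulary. We assume neither. (SP) asks only that some result of forgetting exists, and bases with the same models may be treated differently. That such bases are in fact treated alike is a consequence of Theorem 4.2. Representation independence for nonmonotonic inference is studied by Jaeger [9]. Heyninck et al. [7] analyze equivalence and language independence for inductive inference.

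Several ingredients are classical. Section 5.1 builds on Adams' quasi-conjunction [1] and on the tolerance construction behind system Z [17]. The additional clause of $\mathrm P^+$ amounts to rational monotony for a tautological premise, and we claim no novelty for that principle. Equation (2) is a form of the combination law of Shenoy and Shafer [19].

The assumptions limit the scope of the theorem. The proof uses that bases are sets without repetitions, weights, or trivial conditionals serving as markers. In particular, lexicographic inference is understood to count equivalent conditionals once. The proof also uses (RI) and contexts with new atoms. Finally, all ranks are finite, so a consistent base contains no strict knowledge.

## 10. Conclusions and Future Work

We classified the inference operators that admit strongly persistent forgetting from conditional belief bases, assuming direct inference, system P, consistency, and representation independence. There are exactly two, and they share an explicit forgetting operation. Neither draws any conclusion from an exceptional premise beyond p-entailment. Within this class, an agent that reasons more boldly about exceptions cannot always discard atoms without changing its future inferences.

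Three questions remain open: (i) whether (RI) can be weakened to invariance under renaming of atoms; (ii) which operators can forget when additions are confined to the remaining signature; and (iii) which extensions of the language, for example by weights, restore forgetting for the established operators.
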